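# Exact Detection Boundaries of Polynomial Tests for Bandedness of High-Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

*Abstract:* Many tests for bandedness of a covariance matrix compare polynomials in the data with critical values. We determine how much such tests can detect. A test has order $d$ if it depends on the signs of polynomials of degree at most $d$ in each variable. We prove a finite-sample bound on the power of every such test, with no assumption on its coefficients, critical values or limiting distribution. The bound is sharp for standardized, sub-Gaussian, locally dependent data with a fixed bandwidth and sparse weak signals, when the dimension $p$ grows at most polynomially in the sample size. If $d\sim\gamma\log p$, and the number and total degree of the polynomials are $p^{o(1)}$, the detection boundary is an explicit curve with up to three phases. The unbiased U-statistics of orders $1,\dots,d$ attain it. Against $p^{2(1-\beta)}$ signals, $1/2<\beta<1$, the curve equals the boundary for unrestricted tests exactly when $\gamma\ge\min(4\beta-2,1)$.

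## 1. Introduction

Tests for a banded covariance matrix help to decide whether a banding estimator is appropriate. Qiu and Chen (2012) used an unbiased estimate of the sum of squared off-band covariances, which suits dense alternatives. Cai and Jiang (2011) and Xiao and Wu (2013) used the largest standardized off-band entry, which suits very sparse ones. To cover the range between them, Wang, Xu and Zheng (2022) combined U-statistics $\mathcal U(a)$ that estimate sums of $a$th powers, following Xu et al. (2016) and He et al. (2021). They compared the orders with one another, recommended $a\le6$, and asked whether the family can reach the optimal detection boundary.

The available optimality theory is limited. Cai and Ma (2013) proved that order two is rate optimal in Frobenius norm for testing identity. He et al. (2021) and Zhang, Wang and Shao (2023) mainly treated fixed orders. The preprint arXiv:2612.46431 calibrates slowly growing orders by a bootstrap and gives alternatives against which they beat every fixed collection. Sharp constants are classical for sparse normal means (Ingster, 1997; Donoho and Jin, 2004), and Chen, Guo and Qiu (2019) derived the boundary of a thresholding test for two covariance matrices.

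These results leave a basic question open. Polynomial statistics are attractive because they can be centered exactly without knowing the distribution. When $\mathcal U(1),\dots,\mathcal U(d)$ all fail, could some other polynomials of the same order succeed? The candidates include weighted sums, traces, products and subgraph sums, and most have no tractable null distribution.

The low-degree method (see Kunisky, Wein and Bandeira, 2019) does not settle this. It bounds the ratio of a polynomial's mean to its null standard deviation, and that ratio does not determine a rejection probability. The closest work on rejection probabilities is by Diakonikolas et al. (2025), who proved lower bounds for polynomial threshold tests in non-Gaussian component analysis. To our knowledge, no exact boundary as a function of the degree has been obtained for such tests. Our contributions are the following.

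(i) We bound the power of every test of order $d$ in finite samples (Theorem 1). This is the main result.

(ii) For even $d=o(\log p)$, the signal strength at which $\mathcal U(d)$ starts to work is the limit for the whole class. This holds in rate for fixed $d$, and with the exact constant as $d\to\infty$ (Theorem 2).

(iii) For $d\sim\gamma\log p$, we find the exact boundary of the class and show that one adaptive U-statistic test attains it (Theorem 3).

(iv) We identify the smallest order at which the restriction to polynomials costs nothing (Proposition 1).

Results (ii)–(iv) concern sparse weak signals under Conditions 1 and 2 below, with a fixed bandwidth and $p$ at most polynomial in $n$. Each also limits the number and total degree of the polynomials.

The proof of (i) uses a derivative inequality of Kane (2014) and Kelley and Meka (2022). The scheme of smoothing a sign and then making one replacement at a time also comes from that literature. Applying the inequality to all $d$ derivatives would cost a factor $\exp(cd\log d)$, which exceeds every power of $p$ when $d\asymp\log p$. We use a bounded number of derivatives and extrapolate along lines by a sharp weighted polynomial inequality. The resulting growth rate is that of the Hermite polynomials, which is why the U-statistics are optimal.

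Section 2 states the results and Section 3 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Polynomial Test Methods

Let $X$ be an $n\times p$ matrix whose rows are independent copies of $\mathbf x=(x_1,\dots,x_p)^{\rm T}$, with covariance matrix $\Sigma=(\sigma_{jl})$. Write $X_j$ for the $j$th column. Let $\mathcal O=\{(j,l):l-j>k\}$ be the set of off-band pairs and $N=|\mathcal O|$. The null hypothesis is
$$H_{k,0}:\ \sigma_e=0\quad\text{for all }e\in\mathcal O .$$

### 2.1 U-statistics and tests of a given order

For $e=(j,l)$, let $V_a(e)$ be the average of
$$\prod_{t=1}^a\tfrac12(x_{i_tj}-x_{i'_tj})(x_{i_tl}-x_{i'_tl})\tag{2.1}$$
over all choices of $2a$ distinct row indices. It is location invariant and has mean $\sigma_e^a$. The statistic of Wang, Xu and Zheng (2022) is $\mathcal U(a)=2\sum_{e\in\mathcal O}V_a(e)$. We rescale it as
$$W_a(e)=\binom na^{1/2}V_a(e),\qquad T_a=N^{-1/2}\sum_{e\in\mathcal O}W_a(e).$$

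A polynomial in the entries of $X$ has *order* at most $d$ if its degree in the entries of any one column is at most $d$. Thus $T_a$ has order $a$ and total degree $2a$. For integers $1\le d\le D$, let $\mathcal T(d,D)$ consist of all tests
$$\phi(X)=\psi\{\operatorname{sgn}f_1(X),\dots,\operatorname{sgn}f_J(X)\},\qquad J\le D .$$
Here $\psi:\{-1,1\}^J\to[0,1]$ is arbitrary, $\operatorname{sgn}0=-1$, and each $f_i$ is a nonzero polynomial of order at most $d$ and total degree at most $D$. All of these may depend on $n$, $p$ and the sparsity and strength of the signals.

The class contains minimum $p$-value combinations of polynomial statistics. Studentizing by a polynomial variance estimator also gives a test of this form, with larger $d$ and $D$.

### 2.2 Finite-sample properties of polynomial tests

For real $d>0$, define
$$G_d(z)=\frac{z^2}4-\int_0^{|z|}\Big(\frac{v^2}4-d\Big)_+^{1/2}\,{\rm d}v .\tag{2.2}$$

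**Theorem 1.** *Let $m$ be a positive integer with $p^2\le n^m$. Let $k\le p/3$, $1\le s\le p/12$ and $0<\rho\le1$. With $Z\sim\mathcal N(0,1)$, put*
$$\mu=\rho\big(\sqrt n+\sqrt{2\log p}\big),\qquad \Delta=s\,{\rm E}\min\big\{1,\ p^{-1}e^{G_d(|Z|+\mu)}\big\}.$$
*For every $\phi\in\mathcal T(d,D)$ there are centered Gaussian populations with covariance matrices $\Sigma_0$ and $\Sigma_1$ such that*
$${\rm E}_{\Sigma_1}\phi-{\rm E}_{\Sigma_0}\phi\le C_m\,D^{2m+2}\,\Delta^{1/(6m+1)},\tag{2.3}$$
*where $C_m$ depends only on $m$. The matrix $\Sigma_0$ is diagonal with entries in $\{1,1+\rho^2\}$. The matrix $\Sigma_1$ is obtained from it by giving covariance $\rho$ to $s$ disjoint off-band pairs.*

**Remark 1.** Some dependence on $D$ is necessary, since the test based on the largest off-band sample covariance belongs to $\mathcal T(1,p^2)$.

**Remark 2.** The bound also holds for sparse normal means. Suppose we observe $\mathcal N(\theta,I_M)$ and use polynomials of degree at most $d$ in each coordinate. We test $\theta=0$ against vectors with $s\le M/2$ entries equal to $\mu>0$ and the rest zero. Then (2.3) holds with $m=1$ and with $\sqrt M$ in place of $p$ in $\Delta$. The proof is at the end of Section S2.

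### 2.3 An adaptive testing procedure

From now on $p\to\infty$ and $p^2\le n^m$. The integers $m$ and $k$, the level $\alpha\in(0,1)$ and a constant $C_0\ge3$ are fixed. Write $\tilde x_j=x_j-{\rm E}x_j$.

*Condition 1.* For all $j$, ${\rm E}\exp(\tilde x_j^2/C_0^2)\le2$ and $|\sigma_{jj}-1|\le n^{-1/3}$. For off-band pairs with $\sigma_{jl}\ne0$, $|{\rm E}\tilde x_j^2\tilde x_l^2-1|\le C_0n^{-1/3}$.

*Condition 2.* Join distinct $j$ and $l$ if $|j-l|\le k$ or $\sigma_{jl}\neq0$. Disjoint sets of variables with no edge between them are independent, and each variable has at most $C_0$ off-band neighbors.

Condition 1 asks that the variables be sub-Gaussian and approximately standardized. Under $H_{k,0}$, Condition 2 is $k$-dependence. The means and in-band covariances are unknown, and $\Sigma$ may be singular.

Let $\mathcal P_0$ be the set of null distributions satisfying both conditions. Let $\phi_d$ be the test that rejects when
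$$\max_{1\le a\le d}\frac{|T_a|}{a}>\frac{2(2k+1)}{\sqrt\alpha}.\tag{2.4}$$
It belongs to $\mathcal T(d,2d)$ and uses neither the sparsity nor the signal strength. For $d=O(\log p)$ and large $p$, its size over $\mathcal P_0$ is at most $\alpha$ (Section S3).

### 2.4 Power analysis

Fix $\beta\in(1/2,1)$ and let $s=\lfloor p^{2(1-\beta)}\rfloor$. Let $\mathcal P_1(\rho)$ contain the distributions that satisfy Conditions 1 and 2 and have at least $s$ nonzero $\sigma_e$, $e\in\mathcal O$, all with $\rho\le|\sigma_e|\le C_0\rho$. For $D\ge 2d$, the best power that the class can guarantee is
$$\Pi=\sup\Big\{\inf_{P\in\mathcal P_1(\rho)}{\rm E}_P\phi:\ \phi\in\mathcal T(d,D),\ \sup_{P\in\mathcal P_0}{\rm E}_P\phi\le\alpha\Big\}.$$
We call $\phi_d$ *consistent* if its power tends to one uniformly over $\mathcal P_1(\rho)$. In that case $\Pi\to1$.

The signal-to-noise ratio of $\mathcal U(d)$ is of constant order at
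$$\rho_d=n^{-1/2}(d!)^{1/(2d)}(p/s)^{1/d}.\tag{2.5}$$
Up to constants, He et al. (2021) and Wang, Xu and Zheng (2022) used this quantity to rank their statistics. It is in fact the limit for all tests of order $d$.

**Theorem 2.** *Let $d$ be even and $\rho=\theta\rho_d\le n^{-1/6}$.*

*(i) Let $d$ and $D$ be fixed. If $\theta\to0$, then $\Pi\to\alpha$. If $\theta\to\infty$, then $\phi_d$ is consistent.*

*(ii) Let $d\to\infty$, $d=o(\log p)$ and $\log D=o(d)$, and fix $\theta>0$. If $\theta<1$, then $\Pi\to\alpha$. If $\theta>1$, then $\phi_d$ is consistent.*

For logarithmic orders, put $g_\gamma(u)=G_\gamma(2u)$, and let $u_\gamma>0$ solve $g_\gamma(u_\gamma)=1$. For $0<\gamma\le1$, set $\beta_\gamma=1-\{u_\gamma-(u_\gamma^2-\gamma)^{1/2}\}^2/4$ and
$$r_\gamma(\beta)=\begin{cases}\beta-\frac12,&\frac12<\beta\le\frac12+\frac\gamma4,\\[3pt] \frac\gamma4\exp\big(\frac{4\beta-2}\gamma-1\big),&\frac12+\frac\gamma4<\beta\le\beta_\gamma,\\[3pt] \big(u_\gamma-\sqrt{1-\beta}\big)^2,&\beta_\gamma<\beta<1.\end{cases}\tag{2.6}$$
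For $\gamma>1$, set $r_\gamma=r_1$. Since $u_1=1$ and $\beta_1=3/4$, the curve $r_1$ is the Ingster–Donoho–Jin boundary.

**Theorem 3.** *Let $d/\log p\to\gamma\in(0,\infty)$, $D=p^{o(1)}$ and $\rho=(4r\log p/n)^{1/2}$ with $r>0$ fixed. If $r<r_\gamma(\beta)$, then $\Pi\to\alpha$. If $r>r_\gamma(\beta)$, then $\phi_d$ is consistent.*

**Proposition 1.** *(i) For $\rho$ as in Theorem 3 with $r<r_1(\beta)$, every level $\alpha$ test, polynomial or not, has worst-case power at most $\alpha+o(1)$.*

*(ii) We have $r_\gamma(\beta)\ge r_1(\beta)$, with equality if and only if $\gamma\ge\min(4\beta-2,1)$.*

Thus, for $D=p^{o(1)}$, order $(1+o(1))\log p$ is necessary and sufficient to reach the optimal boundary at every $\beta\in(1/2,1)$. A smaller order can be costly. For example, $r_1(0.9)\approx0.47$, whereas $r_{1/2}(0.9)\approx1.13$.

**Remark 3.** In the first phase of (2.6), an order no larger than $d$ is already optimal among all tests. The second phase is formula (2.5). In the third, the mean of $\mathcal U(d)$ comes from values too rare to occur in the sample. There its signal-to-noise ratio can diverge while every test in the class is powerless, so a comparison of moments gives the wrong boundary.

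## 3. Discussion

In the regimes of Theorems 2 and 3, no redesign of a polynomial statistic improves on the unbiased U-statistics of the same order. An improvement requires a higher order, a larger $D$, or a test outside the class.

The attainability results assume approximately known variances, and the calibration (2.4) is conservative. The lower bound is Gaussian and does not cover polynomials in ranks or sample correlations. Its constant is exact for the degree in each variable. For total degree, Theorem 3 places the requirement for optimality at all sparsity levels between $\log p$ and $2\log p$, asymptotically, and we do not determine that constant.

## Supplementary Materials

Norms of tensors are Euclidean norms of their entries. In Sections S1 and S2, the constants $C,c>0$ depend only on $m$. Later they may depend on all fixed parameters.

### S1. Three polynomial inequalities

By (2.2), $G_d(z)$ is nondecreasing in $|z|$ and in $d$, and it is $\sqrt d$-Lipschitz. For $z\ge2\sqrt d$, write $z=\zeta+d/\zeta$ with $0<\zeta\le\sqrt d$. Differentiation gives
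$$G_d(z)=\frac d2\log\frac{ed}{\zeta^2}+\frac{\zeta^2}2,\qquad G_d'(z)=\zeta .\tag{S1}$$
Hence $G_d$ is concave on $[2\sqrt d,\infty)$. For integers $d\ge1$ it also follows that
$$e^{G_d(z)}\ge c(1+|z|)^{\min(d,m)}.\tag{S2}$$

The first lemma is essentially due to Kane (2014) and Kelley and Meka (2022). The second is a case of the weighted Bernstein–Walsh inequality (see Mhaskar and Saff, 1984). We include their short proofs.

**Lemma 1.** *Let $Y$ be a centered Gaussian vector with covariance at least $I/3$. Let $F$ be a nonzero vector-valued polynomial of degree at most $D$. Then $P\{\|\nabla F(Y)\|>\lambda\|F(Y)\|\}\le CD^2/\lambda$.*

*Proof.* Let $Y'$ be an independent copy of $Y$, and let $\xi$ be an independent standard Gaussian vector. Put $T(t)=\langle\xi,F(Y\cos t+Y'\sin t)\rangle$. Then $e^{{\rm i}Dt}T(t)$ is a polynomial in $e^{{\rm i}t}$ with at most $2D$ roots $z_b$, so
$$|T'(t)/T(t)|\le D+\sum_b|e^{{\rm i}t}-z_b|^{-1}.$$
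This exceeds $\lambda$ on at most a fraction $CD^2/\lambda$ of the circle. The law of $(T(t),T'(t))$ does not depend on $t$. Hence $P\{|T'(0)|>\lambda|T(0)|\}\le CD^2/\lambda$.

Given $Y$, the bilinear form $T'(0)$ has second moment at least $\|\nabla F(Y)\|^2/3$ and kurtosis at most $9$. By the Paley–Zygmund inequality, $|T'(0)|\ge\|\nabla F(Y)\|/\sqrt6$ with conditional probability at least $1/36$. Also $|T(0)|\le3\|F(Y)\|$ with conditional probability above $0.99$. So the event in the lemma implies $|T'(0)|>\lambda|T(0)|/8$ with conditional probability at least $1/72$. ∎

**Lemma 2.** *Let $Q$ be a vector-valued polynomial of degree at most $d$ with $\|Q(t)\|\le e^{t^2/4}$ for $|t|\le2\sqrt d$. Then $\|Q(z)\|\le e^{G_d(z)}$ for all real $z$.*

*Proof.* Taking inner products with unit vectors, we may assume that $Q$ is scalar. The function
$$(\zeta/\sqrt d)^d\,Q(\zeta+d/\zeta)\,e^{-(\zeta^2+d)/2}$$
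is entire. On $|\zeta|=\sqrt d$ its modulus is $|Q(t)|e^{-t^2/4}\le1$, where $t=2\operatorname{Re}\zeta$. Apply the maximum principle and (S1). ∎

The next lemma controls a Taylor remainder far from the origin by one weighted integral.

**Lemma 3.** *Let $v$ be a vector-valued polynomial of degree at most $d$ with no real zero. Suppose that $\|v^{(b)}\|\le K^b\|v\|$ on $\mathbb R$ for $b<m$, where $K\ge1$. Put*
$$\Lambda=\int_{\mathbb R}\frac{\|v^{(m)}(t)\|}{\|v(t)\|}\,\frac{e^{-t^2/4}}{1+|t|}\,{\rm d}t .$$
*For $z\in\mathbb R$ and $0\le\nu\le\mu$, let $B=\{v(z+\nu)-\sum_{b<m}\nu^bv^{(b)}(z)/b!\}/\|v(z)\|$. Then*
$$\min(1,\|B\|)\le CK^{2m}d^m(1+|z|)^{2m}\Lambda\,\big\{e^{G_d(|z|+\mu)}+(1+\mu)^me^{z^2/4}\big\}.$$

*Proof.* Let $y=\max\{|z|,\min(|z|+\mu,2\sqrt d)\}$. Then $1+y\le3\sqrt d(1+|z|)$, and $e^{y^2/4}$ is at most the expression in braces. The claim is therefore immediate unless
$$(2+2y)^me^{y^2/4}\Lambda\le1/2,$$
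which we now assume.

Let $M=\max_{|t|\le y}\|v(t)\|$. For $|t|\le y$, the definition of $\Lambda$ gives
$$\int_{-|t|}^{|t|}\|v^{(m)}\|\le M(1+y)e^{t^2/4}\Lambda .\tag{S3}$$
Taylor's formula at $z$ now yields $M\le\|v(z)\|\sum_{b<m}(2yK)^b+M/2$. Thus $M\le C\{K(1+y)\}^{m}\|v(z)\|$.

Let $Q$ be $v$ minus its Taylor polynomial of degree $m-1$ at zero. By (S3),
$$\|Q^{(b)}(t)\|\le M(1+y)^m\Lambda e^{t^2/4}\qquad(|t|\le y,\ b<m).\tag{S4}$$
It follows that
$$\|Q(z+\nu)\|\le M(1+y)^m\Lambda e^{G_d(|z|+\mu)}.$$
Indeed, if $|z+\nu|\le2\sqrt d$, then $|z+\nu|\le y$ and (S4) applies. Otherwise $y\ge2\sqrt d$ and Lemma 2 applies.

Finally, $\|v(z)\|B=Q(z+\nu)-\sum_{b<m}\nu^bQ^{(b)}(z)/b!$. Bound the sum by (S4) at $t=z$, and insert the bound on $M$. ∎

### S2. Proof of Theorem 1

Write $\epsilon=\Delta/s$. We may assume $\Delta<1$. Then $e^{G_d(\mu)}<p$, and (S2) gives
$$(1+\mu)^{\min(d,m)}/p\le Ce^{G_d(\mu)}/p\le C\epsilon .\tag{S5}$$

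*Step 1: The two populations.* Let $\mathcal L$ and $\mathcal R$ be the first and last $q=\lfloor p/3\rfloor$ indices. Every pair in $\mathcal L\times\mathcal R$ is off-band. Draw a uniform ordered matching $(j_1,l_1),\dots,(j_s,l_s)$ between the two sets.

Let $Y$ and $Y'$ be independent $n\times p$ standard Gaussian matrices. For $0\le t\le s$, form $X^{[t]}$ from $Y$ by adding $\rho Y_{j_b}$ to column $l_b$ for $b\le t$, and adding $\rho Y'_{j_b}$ to column $l_b$ for $b>t$.

Given the matching, the rows of $X^{[0]}$ and $X^{[s]}$ have covariance matrices $\Sigma_0$ and $\Sigma_1$ of the stated form. Both are at least $I/3$, since each nontrivial $2\times2$ block of $\Sigma_1$ has determinant one and trace at most three. It suffices to bound ${\rm E}\phi(X^{[s]})-{\rm E}\phi(X^{[0]})$, averaged over the matching.

*Step 2: Smoothing.* Fix $K\ge4$, and collect all derivatives of $f_i$ in the vector
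$$F_i=(K^{-b}\nabla^bf_i)_{0\le b\le D}.$$
This polynomial has order at most $d$. It never vanishes, because some derivative of $f_i$ is a nonzero constant. By construction,
$$\|\nabla^bF_i(X)\|\le K^b\|F_i(X)\|\quad\text{for every }X\text{ and }b.\tag{S6}$$

Let $\omega_i=f_i/\|F_i\|$. Extend $\psi$ multilinearly to $[-1,1]^J$, where its first and second partial derivatives are bounded by one. Put $\tilde\phi=\psi(\omega_1,\dots,\omega_J)$.

Under $\Sigma_0$ or $\Sigma_1$, apply Lemma 1 with $\lambda=\sqrt K$ to each nonzero $\nabla^bf_i$. Outside an event of probability $CD^3K^{-1/2}$, we get $\|F_i\|^2\le f_i^2/(1-K^{-1})$. Hence, under both laws,
$${\rm E}|\tilde\phi-\phi|\le CD^4K^{-1/2}.\tag{S7}$$

*Step 3: One replacement.* Fix $t$ and condition on all matched pairs except $(j,l)=(j_t,l_t)$. This pair is uniform on a product $\mathcal L'\times\mathcal R'$ of sets of size $q'=q-s+1\ge cp$.

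Let $X$ be the matrix in which all other additions have been made. It does not depend on $(j,l)$. Its columns in $\mathcal L'\cup\mathcal R'$ are independent standard Gaussian vectors, independent of its other columns and of $Y'$. Let $X^{l,V}$ be $X$ with $\rho V$ added to column $l$. Then $X^{[t]}$ and $X^{[t-1]}$ correspond to $V=Y_j$ and $V=Y_j'$.

Let $\nabla_l$ denote differentiation in column $l$. Write
$$\frac{F_i(X^{l,V})-F_i(X)}{\|F_i(X)\|}=A_i+B_i,\qquad A_i=\sum_{b=1}^{\min(d,m-1)}\frac{\rho^b}{b!}\frac{\nabla_l^bF_i(X)[V^{\otimes b}]}{\|F_i(X)\|}.$$

The function $\omega_i$ is the first coordinate of $F_i/\|F_i\|$. Its increment is therefore
$$\langle c_i(X),A_i\rangle+O\{\|A_i\|^2+\min(1,\|B_i\|)\},\qquad\|c_i(X)\|\le1 .$$
For $\|A_i\|+\|B_i\|\le1/2$ this is Taylor's formula, and otherwise it follows from $|\omega_i|\le1$. The square of the increment obeys the same bound as the error term. Expanding $\psi$, we obtain vectors $c_i'(X)$ of norm at most one such that
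$$\Big|\tilde\phi(X^{l,V})-\tilde\phi(X)-\sum_i\langle c_i'(X),A_i\rangle\Big|\le CJ\sum_i\big\{\|A_i\|^2+\min(1,\|B_i\|)\big\}.\tag{S8}$$
The vectors $c_i'(X)$ do not depend on $j$, $l$ or the choice of $V$. We now fix $i$ and omit it.

*Step 4: The Taylor terms.* Let $\Xi_b=\sum_{j\in\mathcal L'}(Y_j^{\otimes b}-Y_j'^{\otimes b})$. Its summands are independent and centered, so ${\rm E}\|\Xi_b\|^2\le Cq'n^b$. By (S6), $\sum_{l\in\mathcal R'}\|\nabla_l^bF\|\le\sqrt{q'}K^b\|F\|$.

Average the linear term in (S8) over $(j,l)$ first. Its expectations under the two choices of $V$ then differ by at most
$$\sum_b\rho^bK^bq'^{-3/2}\,{\rm E}\|\Xi_b\|\le C\sum_bK^b\mu^b/p\le CK^m\epsilon,\tag{S9}$$
where the last step uses (S5).

For any vectors $v_j$, (S6) also gives
$$\sum_{j,l}\|\nabla_l^bF[v_j^{\otimes b}]\|^2\le K^{2b}\|F\|^2\,\big\|(\langle v_j,v_{j'}\rangle^b)_{j,j'}\big\|_{\rm op}.\tag{S10}$$
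Bound the operator norm by the largest diagonal entry plus the Frobenius norm of the off-diagonal part. For independent standard Gaussian $v_j$ and $b\le m$, its expectation is at most $C(n^b+pn^{b/2})$, since $\log p\le Cn$. For their normalized versions it is at most $1+Cpn^{-b/2}$. As $\rho\le1$, either choice of $V$ gives
$${\rm E}\|A\|^2\le CK^{2m}\sum_b\{(\mu^b/p)^2+\mu^b/p\}\le CK^{2m}\epsilon .\tag{S11}$$

*Step 5: The remainder.* If $d<m$, then $B=0$. Otherwise let $u=V/\|V\|$ and $Z=\langle X_l,u\rangle$. Let $v(z)$ be the value of $F$ when column $l$ of $X$ is replaced by $X_l+(z-Z)u$. Then $Z\sim\mathcal N(0,1)$ is independent of $(j,l,V,v)$. The polynomial $v$ satisfies the assumptions of Lemma 3, and $B$ is the remainder in that lemma with $z=Z$ and $\nu=\rho\|V\|$.

Let $\varphi$ be the standard normal density. Independence and the Cauchy–Schwarz inequality give
$${\rm E}\Lambda={\rm E}\Big[\frac{\|v^{(m)}(Z)\|}{\|v(Z)\|}\frac{e^{-Z^2/4}}{(1+|Z|)\varphi(Z)}\Big]\le C\Big({\rm E}\frac{\|\nabla_l^mF(X)[u^{\otimes m}]\|^2}{\|F(X)\|^2}\Big)^{1/2}\le\frac{CK^m}p .\tag{S12}$$
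The first inequality uses $\int(1+|z|)^{-2}{\rm d}z<\infty$. The second uses (S10), the uniform law of $(j,l)$, and $pn^{-m/2}\le1$.

By Gaussian concentration, $P(\nu>\mu)\le1/p$. Apply Lemma 3, then Jensen's inequality given $Z$, and then (S5). With $\chi(z)=\min\{1,e^{G_d(|z|+\mu)}/p\}$, we get
$${\rm E}\min(1,\|B\|)\le p^{-1}+CK^{3m}d^m\,{\rm E}\big[(1+|Z|)^{2m}\{\chi(Z)+\epsilon e^{Z^2/4}\}\big].$$
On $|Z|\le4\sqrt d$ we have $(1+|Z|)^{2m}\le Cd^m$. On the complement, the Lipschitz bound gives $\chi(Z)\le\chi(0)e^{\sqrt d|Z|}\le\epsilon e^{Z^2/4}$. Since ${\rm E}\chi(Z)=\epsilon$,
$${\rm E}\min(1,\|B\|)\le CK^{3m}d^{2m}\epsilon .\tag{S13}$$

*Step 6: Conclusion.* By (S8), (S9), (S11) and (S13), each replacement changes ${\rm E}\tilde\phi$ by at most $CD^{2m+2}K^{3m}\epsilon$. Summing over the $s$ replacements and adding (S7) gives
$$|{\rm E}\phi(X^{[s]})-{\rm E}\phi(X^{[0]})|\le CD^{2m+2}(K^{-1/2}+K^{3m}\Delta).$$
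Take $K=4\Delta^{-2/(6m+1)}$. ∎

*Proof of Remark 2.* Shift $s$ randomly chosen coordinates by $\mu$, one at a time, and take $m=1$. Lemma 1 applies after a translation, so Step 2 is unchanged. In (S8) we have $A_i=0$. In Step 5, let $v$ be the restriction of $F$ to the chosen coordinate. That coordinate is uniform among at least $M/2$, so (S6) gives ${\rm E}\Lambda\le CK/\sqrt M$. The rest of the proof is the same. ∎

### S3. Properties of the U-statistics

Assume Conditions 1 and 2 and $a=O(\log p)$. By location invariance, take ${\rm E}\mathbf x=0$. For $e=(j,l)$, put $y_i=x_{ij}x_{il}$ and $Z_e=n^{-1/2}\sum_iy_i$. With $P^n_b=n!/(n-b)!$, expanding (2.1) gives
$$V_a(e)=\sum_{c=0}^a\frac{(-1)^ca!\,c!}{P^n_{a+c}}\sum_{I_0,I_1,I_2}\ \prod_{i\in I_0}y_i\prod_{i\in I_1}x_{ij}\prod_{i\in I_2}x_{il}.\tag{S14}$$
The inner sum is over disjoint sets of rows of sizes $a-c$, $c$ and $c$. Let $S=\{e\in\mathcal O:\sigma_e\ne0\}$.

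**Lemma 4.** *(i) If the graph in Condition 2 has maximum degree $b$, then*
$${\rm E}\Big\{\sum_{e\in\mathcal O\setminus S}W_a(e)\Big\}^2\le\{2+o(1)\}(b+1)^2N.$$

*(ii) For $e\in S$, ${\rm E}W_a(e)^2\le\{{\rm E}W_a(e)\}^2\exp\{Ca^2/(n\sigma_e^2)\}$.*

*Proof.* (i) For $e\in\mathcal O\setminus S$ the two columns are independent, and the monomials in (S14) are orthogonal. Therefore
$${\rm E}W_a(e)^2=(\sigma_{jj}\sigma_{ll})^a\sum_{c=0}^a\frac{a!}{(a-c)!}\frac{P^n_a}{P^n_{a+c}}=1+o(1).$$
Also, $W_a(e)$ integrates to zero over either column. So for two such pairs, ${\rm E}W_a(e)W_a(e')=0$ unless each endpoint of $e'$ equals or neighbors an endpoint of $e$. This leaves at most $2(b+1)^2$ choices of $e'$.

(ii) Two independent uniform index tuples in (2.1) share $c$ rows with probability at most $(4a^2/n)^c/c!$. In that case at most $c$ factors of each product involve shared rows. Each other factor contributes $\sigma_e$. By the Cauchy–Schwarz inequality, the expected product is at most $\sigma_e^{2a}(C/\sigma_e^2)^c$. Sum over $c$. ∎

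Under $H_{k,0}$ we have $b\le2k$. Chebyshev's inequality then bounds the size of (2.4) by $\{\alpha/2+o(1)\}\sum_aa^{-2}$, which is below $\alpha$ for large $p$.

Define the normalized Hermite polynomials $h_a$ by $e^{tz-t^2/2}=\sum_at^ah_a(z)/\sqrt{a!}$.

**Lemma 5.** *For all $z$, $|h_a(z)|\le2a^{1/4}e^{G_a(z)}$. With probability tending to one, simultaneously for all $e\in S$,*
$$|W_a(e)-h_a(Z_e)|\le Ca^{7/4}n^{-1/4}e^{G_a(Z_e)}.$$

*Proof.* Let $\zeta=\sqrt a$ if $|z|\le2\sqrt a$. Otherwise define $\zeta\le\sqrt a$ by $|z|=\zeta+a/\zeta$. Maximizing over the circle $|t|=\zeta$ and using Stirling's formula and (S1) gives
$$\sqrt{a!}\,\zeta^{-a}\max_{|t|=\zeta}|e^{tz-t^2/2}|\le2a^{1/4}e^{G_a(z)}.\tag{S15}$$
Cauchy's inequality proves the first claim.

For $e\in S$, consider the event that $|n^{-1}\sum_iy_i^2-1|\le n^{-1/4}$ and that both columns satisfy
$$\max_i|x_{ij}|\le n^{1/8},\qquad\sum_ix_{ij}^2\le2n,\qquad\Big|\sum_ix_{ij}\Big|\le n^{5/8}.$$
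By Bernstein's inequality, with $y_i^2$ truncated at $\sqrt n$, it fails with probability at most $C\exp(-cn^{1/4})$. So it holds for all $e\in S$ with probability tending to one.

On this event, define
$$R(t,t_1,t_2)=\prod_i\{1+n^{-1/2}(ty_i+t_1x_{ij}+t_2x_{il})\}.$$
Let $\eta=a^{3/2}n^{-1/4}$. For $|t|\le\sqrt a$ and $|t_1|,|t_2|\le n^{-1/8}$, expanding the logarithm to second order gives
$$R(t,0,0)=e^{tZ_e-t^2/2}\{1+O(\eta)\},\qquad|R(t,t_1,t_2)|\le C|e^{tZ_e-t^2/2}|.$$
With brackets denoting coefficients, (S14) reads
$$W_a(e)=\sqrt{a!}\sum_{c=0}^a(-1)^c\{1+O(a^2/n)\}\,c!\,n^{-c/2}\,[t^{a-c}t_1^ct_2^c]R .$$
Apply Cauchy's inequality with radii $\zeta,n^{-1/8},n^{-1/8}$, and use (S15). The term $c=0$ is $h_a(Z_e)+O(a^{1/4}\eta e^{G_a(Z_e)})$. Each term $c\ge1$ is at most $Ca^{1/4}\eta^ce^{G_a(Z_e)}$ in modulus. Summing proves the lemma. ∎

### S4. Proof of Theorem 2

For $\rho\le n^{-1/6}$, the two populations of Theorem 1 belong to $\mathcal P_0$ and $\mathcal P_1(\rho)$. The constant test shows that $\Pi\ge\alpha$. Hence
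$$0\le\Pi-\alpha\le CD^{2m+2}\Delta^{1/(6m+1)}.\tag{S16}$$

*Lower bound.* Suppose that $\mu\ge2\sqrt d$, and put $\zeta=d/\mu$. The tangent to $G_d$ at $\mu+\zeta$ gives
$$G_d(|Z|+\mu)\le\frac d2\log\frac{e\mu^2}d+\zeta|Z|-\frac{\zeta^2}2 .$$
Thus $\Delta\le2(s/p)(e\mu^2/d)^{d/2}$. If $\mu<2\sqrt d$, the same bound holds with $2\sqrt d$ in place of $\mu$, by monotonicity. Stirling's formula now gives
$$\Delta\le Cd^{1/4}\theta^d+p^{1-2\beta+o(1)}.$$
With (S16), this proves both negative assertions.

*Upper bound.* Since $d$ is even, the mean $M$ of $\sum_{e\in S}W_d(e)$ is at least $\{1-o(1)\}\theta^dp$. Also $n\rho^2\ge d$ for large $p$. Each summand is independent of all but a bounded number of the others. By Lemma 4(ii), the variance of the sum is at most
$$Ce^{Cd}C_0^{2d}M^2/s=o(M^2).$$
By Lemma 4(i), $T_d\ge c\theta^d-O_P(1)$ with probability tending to one. In both cases $\theta^d/d\to\infty$, so (2.4) rejects. All bounds are uniform over $\mathcal P_1(\rho)$. ∎

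### S5. Proof of Theorem 3

Let $\tau=2\sqrt{\log p}$, so that $G_a(\tau u)=g_{a/\log p}(u)\log p$. Define the continuous function
$$\Theta(\gamma,r)=1-2\beta+\max_{u\ge0}\big[\min\{g_\gamma(u),1\}-2(u-\sqrt r)_+^2\big].\tag{S17}$$

*The zero of $\Theta$.* The function $g_\gamma(u)-2(u-\sqrt r)_+^2$ increases strictly up to
$$\hat u=\sqrt r+\min\{\sqrt r,\gamma/(4\sqrt r)\}$$
and decreases afterwards. So the maximum in (S17) is attained at $\min(\hat u,u_\gamma)$. Its value does not depend on $\gamma$ once $\gamma\ge\min(4r,1)$. For $\gamma\le1$, (S1) shows that it equals

- $2r$, if $r\le\gamma/4$;
- $(\gamma/2)\log(4er/\gamma)$, if $r>\gamma/4$ and $2\sqrt r\le u_\gamma+(u_\gamma^2-\gamma)^{1/2}$;
- $1-2(u_\gamma-\sqrt r)_+^2$, for larger $r$.

This increases strictly from $0$ to $1$ as $r$ runs over $[0,u_\gamma^2]$. Setting it equal to $2\beta-1$ gives (2.6). Hence $\Theta(\gamma,r)$ has the sign of $r-r_\gamma(\beta)$.

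*Lower bound.* We have $\mu/\tau\to\sqrt r$ and $P(|Z|\ge\tau x)\le2p^{-2x^2}$. Splitting the range of $|Z|/\tau$ into short intervals gives $\Delta\le p^{\Theta(\gamma,r)+o(1)}$. If $r<r_\gamma(\beta)$, then (S16) yields $\Pi\to\alpha$.

*Upper bound.* Let $r>r_\gamma(\beta)$. Choose $0<\gamma'<\min(\gamma,4r,1)$ with $\Theta'=\Theta(\gamma',r)>0$, and an even $a\le d$ with $a/\log p\to\gamma'$. Write $g=g_{\gamma'}$ and $H_x(u)=g(u)-2(u-x)_+^2$.

Let $u_1=\min(\hat u,u_{\gamma'})$, with $\hat u$ computed at $\gamma'$. Then $u_1>\sqrt{\gamma'}$ and $g(u_1)\le1$. Fix $u_0\in(\sqrt{\gamma'},u_1)$. For $x\ge\sqrt r$, the function $H_x-H_{\sqrt r}$ is nonnegative and nondecreasing. So $H_x$ increases on $[0,u_1]$, and for some $\delta>0$,
$$H_x(u_1)-H_x(u_0)\ge\delta\quad\text{for all }x\ge\sqrt r .$$
Fix $0<\eta<\min(\delta,\Theta')/3$.

For $e\in S$, put $x_e=\sqrt n|\sigma_e|/\tau\in[\sqrt r,C_0\sqrt r]$ and $U_e=|Z_e|/\tau$. We use two classical estimates.

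First, the $y_i$ are uniformly subexponential with variance $1+o(1)$, and $\tau=o(n^{1/6})$. Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) gives, uniformly for bounded $u\ge0$,
$$P(U_e\ge u)=p^{-2(u-x_e)_+^2+o(1)}.\tag{S18}$$
In particular, $\max_{e\in S}U_e\le C_0\sqrt r+1$ with probability tending to one.

Second, the Plancherel–Rotach formula outside the zeros (Szegő, 1975, Theorem 8.22.9) gives $h_a(\pm\tau u)=p^{g(u)+o(1)}$, uniformly on compact subsets of $(\sqrt{\gamma'},\infty)$.

These estimates and Lemma 5 imply that, with probability tending to one, $W_a(e)\ge Q_e$ for all $e\in S$, where
$$Q_e=p^{g(u_1)-\eta}\,\mathbf 1\{U_e\ge u_1\}-p^{g(U_e)+\eta}\,\mathbf 1\{U_e\le u_0\}.$$

By (S18), the first term has mean $p^{H_{x_e}(u_1)-\eta+o(1)}$. The second has mean at most $p^{H_{x_e}(u_0)+\eta+o(1)}$, which is of smaller order. Since $|Q_e|\le p^{1+\eta}$, it follows that ${\rm E}Q_e^2\le2p^{1+\eta}{\rm E}Q_e$ and
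$$M=\sum_{e\in S}{\rm E}Q_e\ge p^{1+\Theta'-\eta-o(1)}.$$
By Condition 2, the variance of $\sum_SQ_e$ is at most $Cp^{1+\eta}M=o(M^2)$. With Lemma 4(i), this gives $T_a\ge p^{\Theta'/2}$ with probability tending to one, uniformly over $\mathcal P_1(\rho)$. Hence (2.4) rejects. ∎

### S6. Proof of Proposition 1

(i) We follow the truncated second moment method of Ingster (1997). Take the null population $\mathcal N(0,I)$. Under the alternative, keep unit variances and give correlation $\rho$ to the pairs of a uniform matching $S$ of size $s$ between $\mathcal L$ and $\mathcal R$. Let $L_e$ be the likelihood ratio of the two columns in $e$, and let $w=\sqrt{1-\beta}$.

For fixed $t>0$ and a correlated pair,
$${\rm E}_1L_e^t=(1-\rho^2)^{-nt/2}(1-t^2\rho^2)^{-n/2}=p^{2rt(1+t)+o(1)}.$$
Let $b=p^{2r+4w\sqrt r+\eta}$ with $\eta>0$ small. Markov's inequality with $t=w/\sqrt r$ gives $sP_1(L_e>b)\to0$. Hence
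$$\bar L={\rm E}_S\prod_{e\in S}L_e\mathbf 1\{L_e\le b\}$$
has null mean $1-o(1)$.

Put $\kappa={\rm E}_0L_e^2\mathbf 1\{L_e\le b\}$. Then $\kappa\le b^{1-t}{\rm E}_1L_e^t$ for $t=\min(1,w/\sqrt r)$. So the exponent of $p$ in $(s/p)^2\kappa$ is at most $2-4\beta+4r+o(1)$ if $\sqrt r\le w$, and at most $2(\sqrt r+w)^2-2+\eta+o(1)$ otherwise. For $r<r_1(\beta)$ and small $\eta$, the relevant bound is negative.

The union of two independent matchings consists of common edges, paths and alternating cycles. In ${\rm E}_0\bar L^2$, a common edge contributes $\kappa$. A path contributes at most one, by integrating out its endpoints in turn. By Mehler's formula, a cycle of length $2i\ge4$ contributes at most $(1-\rho^{2i})^{-n}\le2$.

A matching contains $i$ specified edges with probability at most $\pi_0^i$, where $\pi_0=s/(q-s)^2$. Summing over families of disjoint common edges and cycles gives
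$${\rm E}_0\bar L^2\le\exp\Big\{(q\pi_0)^2\kappa+\sum_{i\ge2}(q\pi_0)^{2i}\Big\}\to1 .$$
Thus $\bar L\to1$ in $L^1$, and the mixture converges to the null law in total variation.

(ii) We have $g_\gamma(u)\le u^2$, with equality exactly when $u^2\le\gamma$. For $\gamma=1$ and $r=r_1(\beta)$, the maximizer in (S17) is unique, and its square is $\min(4\beta-2,1)$. Therefore $\Theta\{\gamma,r_1(\beta)\}\le0$, with equality exactly when $\gamma\ge\min(4\beta-2,1)$. ∎
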